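# Lagrange Multipliers on Finite Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair showed that a lower bound holds for a convex program with finitely many inequality constraints exactly when it can be certified by Lagrange multipliers on each finite subset of the domain. We prove this by one short induction, using only the definition of convexity.

---

Throughout, $S$ is a convex set in a real vector space, $f,g_1,\dots,g_k$ are real-valued convex functions on $S$, and $L$ is a real number. Write
$$T=\{x\in S \mid g_i(x)\le 0,\ 1\le i\le k\}.$$
By *multipliers for* a set $F\subset S$ we mean numbers $\lambda_1,\dots,\lambda_k\ge 0$ such that $f+\sum\lambda_i g_i\ge L$ on $F$.

Theorem 1 below is the main theorem of Blair [3], whose approach was motivated by Duffin [4]. Blair's proof passes to a linear program in the weights of a convex combination and then quotes the duality theorem. The simplest complete proof we know from the literature follows that reduction with a short proof of Farkas' lemma, such as that of Bartl [1] or that of Conforti, Di Summa and Zambelli presented in [6, section 10]. The proof given here replaces both stages by a single step, repeated once for each constraint. It needs no auxiliary linear program, theorem of the alternative, linear algebra, or limit.

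The step has classical sources. Pairing terms of opposite sign is Fourier–Motzkin elimination (see Kuhn [5]), and fitting a number between lower and upper bounds is the extension step of the Hahn–Banach theorem. The closest work we know is that of Basu, Martin and Ryan [2], who prove Slater's theorem by elimination in a semi-infinite linear system, keeping track of the weights that produce each new inequality. Our simplification is to record each new inequality as a *point of $S$*. The reduced problem is then another instance of the theorem, and no weights need to be tracked.

**Theorem 1:** We have $f\ge L$ on $T$ if and only if every finite $F\subset S$ has multipliers.

**Proof:** If $x\in T$, multipliers for $\{x\}$ give $f(x)\ge L$. We prove the converse by induction on $k$, for all convex sets $S$ at once. For $k=0$ there is nothing to prove.

Let $k\ge1$, and put $g=g_k$ and $S'=\{x\in S\mid g(x)\le0\}$. Split $F$ into $P=F\setminus S'$ and $Q=F\cap S'$. For $p\in P$ and $q\in Q$ we have $g(p)>0\ge g(q)$, so
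$$z(p,q)=\frac{g(p)\,q-g(q)\,p}{g(p)-g(q)} \tag{1}$$
is a convex combination of $p$ and $q$. Convexity of $g$ gives $g(z(p,q))\le0$.

On the convex set $S'$ the constraints $g_1,\dots,g_{k-1}$ define the same set $T$. By induction there are $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that
$$\varphi=f-L+\sum_{i<k}\lambda_i g_i$$
is non-negative at the finitely many points $q$ and $z(p,q)$ of $S'$. Since $\varphi$ is convex on $S$, (1) gives $g(p)\varphi(q)-g(q)\varphi(p)\ge0$. That is,
$$\varphi(q)+r(p)\,g(q)\ge0,\qquad\text{where } r(p)=-\varphi(p)/g(p). \tag{2}$$

Let $\lambda_k$ be the largest of the numbers $0$ and $r(p)$, $p\in P$. Then $\varphi+\lambda_k g\ge0$ on $P$, because $\lambda_k\ge r(p)$. The same holds on $Q$, by the choice of $\varphi$ if $\lambda_k=0$ and by (2) otherwise. Q.E.D.

The proof allows $P$ or $Q$ to be empty. It also does without the assumption, made in [3], that $T$ is non-empty.

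Farkas' lemma is now a consequence. Take $S=\mathbb R^n$, $L=0$, and linear $f,g_i$ with $f\ge0$ on $T$. Let $F$ consist of the unit vectors and their negatives. A linear function that is non-negative on $F$ is zero, so $f=-\sum\lambda_i g_i$ with all $\lambda_i\ge0$.

The other results of [3], which are obtained there with the help of compactness, also come from (2). We include the proofs and claim no novelty for the statements. The first is the Kuhn–Tucker theorem.

**Corollary 1:** If $f\ge L$ on $T$, and some $y\in S$ has $g_i(y)<0$ for all $i$, then $S$ has multipliers.

**Proof:** Repeat the induction with $F=S$, so that $P=S\setminus S'$ and $Q=S'$. Since $y\in S'$, the induction hypothesis gives $\varphi\ge0$ on all of $S'$, and (2) follows as before. Taking $q=y$ in (2) shows that the $r(p)$ are bounded above. Let $\lambda_k$ be the supremum of $0$ and the $r(p)$. Then $\varphi+\lambda_k g\ge0$ on $P$ as before. For each $q\in Q$, the inequality $\varphi(q)+\lambda g(q)\ge0$ holds for $\lambda=0$ and for every $\lambda=r(p)$, and hence for their supremum. Q.E.D.

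Next we determine when multipliers for $S$ exist. Put $G=\max(0,g_1,\dots,g_k)$.

**Theorem 2:** Let $S$ be non-empty and $N\ge0$. Then $S$ has multipliers with $\sum\lambda_i\le N$ if and only if $f+NG\ge L$ on $S$. Consequently, $S$ has no multipliers if and only if for every $N>0$ some $x\in S$ satisfies $f(x)<L-NG(x)$.

**Proof:** Such multipliers satisfy $\sum\lambda_i g_i\le NG$, which gives one direction. For the other, work on $S\times[0,\infty)$ with objective $f(x)+Nt$ and constraints $g_i(x)-t\le0$. A feasible pair has $t\ge G(x)$, so its objective value is at least $L$. Any pair with $t>G(x)$ satisfies the constraints strictly. Corollary 1 therefore gives $\lambda_i\ge0$ with
$$f(x)+\sum\lambda_i g_i(x)+\Big(N-\sum\lambda_i\Big)t\ge L\qquad (x\in S,\ t\ge0).$$
Setting $t=0$ shows that these are multipliers for $S$. Letting $t\to\infty$ shows that $\sum\lambda_i\le N$. Q.E.D.

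The working paper [3] states the second assertion with $\max_i g_i$ in place of $G$. The zero in $G$ is needed: if $k=1$, $f=0$, $g_1=-1$ and $L=0$, then $\lambda_1=0$ is a multiplier for $S$, although $f<L-Ng_1$ for every $N>0$.

**Corollary 2:** Let $T$ be non-empty and $\delta>0$. If $f(x)\ge L$ for every $x\in S$ with $G(x)\le\delta$, then $S$ has multipliers.

**Proof:** Any point of $T$ satisfies the constraints $g_i-\delta\le0$ strictly. Corollary 1, applied to these constraints, gives $f+\sum\lambda_i g_i\ge L+\delta\sum\lambda_i\ge L$ on $S$. Q.E.D.

The last result is Blair's strengthening of a theorem of Duffin and Jeroslow. It is proved in [3] for $S=\mathbb R^n$, with the extension to other convex subsets indicated. The argument below treats all of them together.

**Theorem 3:** Let $S\subset\mathbb R^n$ be non-empty, and let $\lambda_1,\dots,\lambda_k>0$ be multipliers for $S$. Then there are affine functions $h_i$ such that $h_i\le g_i$ and $f+\sum\lambda_i h_i\ge L$ on $S$.

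**Proof:** Affine functions are convex, so we may replace the $g_i$ one at a time. Fix $i$, and put
$$v=g_i,\qquad u=\Big(f-L+\sum_{m\ne i}\lambda_m g_m\Big)\Big/\lambda_i .$$
These functions are convex and $u+v\ge0$ on $S$. We need an affine $h$ with $-u\le h\le v$ on $S$.

For $0\le j\le n$ let $C_j$ be the convex set of pairs $(x,y)\in S\times S$ with $x_m=y_m$ for all $m>j$. We choose real numbers $a_1,\dots,a_n$ in turn so that
$$\varphi_j(x,y)=u(x)+v(y)+\sum_{m\le j}a_m(x_m-y_m)$$
is non-negative on $C_j$. For $j=0$ this is the inequality $u+v\ge0$.

For $j\ge1$ put $\varphi=\varphi_{j-1}$ and $g(x,y)=x_j-y_j$. If $g$ vanishes on $C_j$, then $C_j=C_{j-1}$ and we take $a_j=0$. Otherwise $g$ takes both signs on $C_j$, since $x$ and $y$ can be interchanged. Let $p,q\in C_j$ satisfy $g(p)>0\ge g(q)$. As $g$ is linear, it vanishes at the point (1). That point therefore lies in $C_{j-1}$, where $\varphi\ge0$, and (2) follows by convexity. Any $q$ with $g(q)<0$ bounds the $r(p)$ above. With $a_j=\sup_p r(p)$ we get $\varphi+a_jg\ge0$ on $C_j$, as in Corollary 1.

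For $j=n$ the conclusion is
$$-u(x)-a\cdot x\le v(y)-a\cdot y\qquad(x,y\in S).$$
Hence $b=\inf_{y\in S}\,(v(y)-a\cdot y)$ is finite, and $h(x)=a\cdot x+b$ satisfies $-u\le h\le v$ on $S$. Q.E.D.
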